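# An elementary proof of the representation theorem for integral functionals of the density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Nadaraya and Sokhadze showed that the kernel plug-in estimator of a smooth integral functional of a density and its first $k$ derivatives equals its value at the smoothed density, plus a centered i.i.d. average, plus a small remainder. We give a short, self-contained proof under their boundedness, integrability and smoothness assumptions, for bandwidths $h_n\le 1$ with $nh_n^{2k+1}/\log n\to\infty$. One integrated exponential moment replaces both the empirical process theorem and the concentration inequality in their argument.

*Keywords and phrases:* plug-in estimation, kernel density estimator, exponential moment, strong and weak representations.

## 1. Introduction

Suppose that $X,X_1,X_2,\ldots$ are i.i.d. real random variables with density $f$. Fix $k\ge0$ and write $Jg=(g,g^{(1)},\ldots,g^{(k)})$. We are concerned with functionals

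$$T(f)=\int_{\mathbb R}\Phi(Jf(x))\,dx, \tag{1.1}$$

such as

$$\text{(i)}\ \int\phi(f)f,\qquad \text{(ii)}\ \int\Phi(f),\qquad \text{(iii)}\ \int\big(f^{(k)}\big)^2. \tag{1.2}$$

Given a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-1}K(x/h)$ and

$$\widehat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h(x)=E\widehat f_h(x).$$

The plug-in estimator of $T(f)$ is $T(\widehat f_h)$. A truncated version appears already in Dmitriev and Tarasenko [1]. For a related estimator and further references see Giné and Mason [3].

Extending Mason's work [5] on example (i), Mason, Nadaraya and Sokhadze [6] proved that $T(\widehat f_h)-T(f_h)$ is a centered i.i.d. average up to a remainder of order $\log n/(nh^{2k+1})$ almost surely, and of order $1/(nh^{2k+1})$ in probability. The assumptions are recalled in Section 2. Taylor's formula reduces their theorem to two estimates for the derivatives of $\widehat f_h-f_h$.

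The first is a uniform bound, which keeps $J\widehat f_h$ in the region where $\Phi$ is smooth. In [6] it is taken from Theorem 2 of Dony, Einmahl and Mason [2], whose proof rests on Talagrand's inequality and an entropy bound for empirical processes. The second is an $L_2$ bound, obtained in [6] by applying McDiarmid's inequality to a Sobolev norm.

Our purpose is to obtain both estimates from one elementary observation: the set of points where the estimator deviates by more than its local Bernstein threshold has very small Lebesgue measure. Lipschitz continuity then gives the uniform bound, and integration gives the $L_2$ bound. The tools are the inequality $e^u\le1+u+u^2$ for $|u|\le1$, Markov's inequality, Fubini's theorem and the Borel–Cantelli lemma.

Several ingredients have been used before. The Taylor reduction is that of [6]. Up to constants, our threshold is the majorant of Goldenshluger and Lepski [4, Section 2.1.3]. For compactly supported kernels they prove that the excess over this majorant has small moments which are integrable in $x$, and they too exploit the integrability of the estimator itself. Passing from an integrated exponential moment to a supremum by means of a derivative bound goes back to Salem and Zygmund [7]. What we add is the use of $\cosh-1$ to get integrability over $\mathbb R$ in one step, with no support or moment condition, and the remark that a single exceptional set then settles the whole theorem.

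Section 2 contains the theorem and its proof. In Section 3 we give short derivations of the strong consistency result of [6] and, under further smoothness and bandwidth conditions, of its central limit theorem.

## 2. A representation theorem

We work under the hypotheses of [6], regrouped as follows.

**Assumptions on the density $f$.**

(F.i) If $k\ge1$, then $f$ has $k$ continuous derivatives.

(F.ii) For $0\le j\le k$, $f^{(j)}$ is integrable and $|f^{(j)}|\le M$.

**Assumptions on the kernel $K$.**

(K.i) $K$ has $k+1$ continuous derivatives, and $|K^{(j)}|\le D$ for $0\le j\le k+1$.

(K.ii) $K^{(j)}$ is integrable for $0\le j\le k$, and $\int K=1$. We put $\kappa=\int|K|\ge1$.

It is also assumed in [6] that $K,\ldots,K^{(k)}$ vanish at infinity. This is automatic, since they are Lipschitz and integrable.

**Assumptions on $\Phi$.**

(Φ.i) $\Phi:\mathbb R^{k+1}\to\mathbb R$ is Borel and $\Phi(0)=0$.

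(Φ.ii) On an open convex set $C\supset[-\kappa M,\kappa M]^{k+1}$, the partial derivatives $\Phi_j=\partial\Phi/\partial y_j$ and $\Phi_{i,j}=\partial\Phi_j/\partial y_i$ exist, and $|\Phi_{i,j}|\le B$, for $0\le i,j\le k$.

We record some immediate consequences. Differentiating $f_h=K_h*f$ under the integral sign, on either factor, gives

$$f_h^{(j)}(x)=E\widehat f_h^{(j)}(x)=\int K(u)f^{(j)}(x-hu)\,du,\qquad 0\le j\le k. \tag{2.1}$$

Hence $Jf_h$, like $Jf$, has integrable components and takes values in $[-\kappa M,\kappa M]^{k+1}$.

Choose $\delta>0$ such that $Q=[-\kappa M-\delta,\kappa M+\delta]^{k+1}\subset C$, and let $y,z\in Q$. The mean value theorem, applied one coordinate at a time, shows that

$$|\Phi_j(z)-\Phi_j(y)|\le B\sum_i|z_i-y_i|,\qquad \Phi(z)-\Phi(y)=\sum_j\Phi_j(w_j)(z_j-y_j),$$

for some points $w_j$ in the box spanned by $y$ and $z$. Thus the $\Phi_j$ are bounded on $Q$, $\Phi$ is Lipschitz on $Q$, and

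$$\Big|\Phi(z)-\Phi(y)-\sum_{j=0}^k\Phi_j(y)(z_j-y_j)\Big|\le(k+1)B\sum_{j=0}^k(z_j-y_j)^2. \tag{2.2}$$

As $\Phi(0)=0$, the integral $T(g)$ converges whenever $Jg$ has integrable components and takes values in $Q$. This covers $f$ and $f_h$. It also covers $\widehat f_h$ on the event

$$\Omega_n=\Big\{\max_{0\le j\le k}\sup_x|\Delta_j(x)|\le\delta\Big\},\qquad\text{where }\Delta_j=\widehat f_h^{(j)}-f_h^{(j)}.$$

When the integral defining $T(\widehat f_h)$ does not converge, we give it the value zero.

From now on $h=h_n$. Define the remainder $R_n$ by

$$T(\widehat f_h)-T(f_h)=S_n(h)+R_n,\qquad S_n(h)=\sum_{j=0}^k\int\Phi_j(Jf_h(x))\,\Delta_j(x)\,dx. \tag{2.3}$$

By Fubini's theorem, $S_n(h)=n^{-1}\sum_{i=1}^n\{Z_i(h)-EZ_i(h)\}$, with i.i.d. terms

$$Z_i(h)=\sum_{j=0}^k\int\Phi_j(Jf_h(x))\,K_h^{(j)}(x-X_i)\,dx. \tag{2.4}$$

The following is Theorem 2.1 of [6].

**Theorem 2.1.** *Let $f$, $K$ and $\Phi$ satisfy the assumptions above. Let $0<h_n\le1$ and*

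$$\varepsilon_n:=\frac{\log n}{nh_n^{2k+1}}\to0. \tag{2.5}$$

*Then, with probability 1, the integral $T(\widehat f_{h_n})$ converges for all large $n$ and*

$$R_n=O\big(\log n/(nh_n^{2k+1})\big). \tag{2.6}$$

*In addition,*

$$R_n=O_p\big(1/(nh_n^{2k+1})\big). \tag{2.7}$$

**Remark 2.2.** The bandwidth condition in [6] is that $h_n\to0$ and

$$\frac{|\log h_n|\vee\log\log n}{nh_n^{2k+1}}\to0.$$

This implies (2.5). Indeed, if $h_n^{2k+1}\ge n^{-1/2}$, then $\varepsilon_n\le n^{-1/2}\log n$. Otherwise $\log n\le(4k+2)|\log h_n|$.

The probabilistic content of the theorem is in the next lemma.

**Lemma 2.3.** *Suppose that $f\le M$. Let $G$ satisfy $|G|\le\frac12$, $|G(u)-G(v)|\le\frac12|u-v|$ and $a:=\int|G|<\infty$. For $n\ge2$ and $h>0$, set $L=\log n$ and*

$$W(x)=\sum_{i=1}^n\Big\{G\Big(\frac{x-X_i}h\Big)-EG\Big(\frac{x-X}h\Big)\Big\}.$$

*Then $E\int W^2\le anh$, and with probability at least $1-4a/n^2$,*

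$$\sup_x|W(x)|\le1+5\max\big(L,\sqrt{aMnhL}\big),\qquad\int W^2\le(1+35aL)\,nh. \tag{2.8}$$

*Proof.* Put $m(x)=nE|G((x-X)/h)|$. A change of variables gives, for every sample,

$$m\le aMnh,\qquad\int m=anh,\qquad\int|W|\le2anh. \tag{2.9}$$

Also $|W|\le n$, and $W$ is Lipschitz with constant $n/h$. The summands of $W(x)$ are independent, centered and bounded by 1, and their variances add up to at most $m(x)$. In particular $E\int W^2\le\int m=anh$.

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have for $|\lambda|\le1$

$$Ee^{\lambda W(x)}\le\big(1+\lambda^2m(x)/n\big)^n\le e^{\lambda^2m(x)}. \tag{2.10}$$

Define a threshold and an exceptional set by

$$t(x)=\max\big(L,\sqrt{Lm(x)}\big),\qquad A=\{x:|W(x)|>5t(x)\}.$$

Take $\lambda=L/t(x)$, so that $\lambda\le1$ and $\lambda^2m(x)\le L$. Using (2.10) for $\pm\lambda$, and then $e^s-1\le se^s$, we get

$$E\big\{\cosh(\lambda W(x))-1\big\}\le e^{\lambda^2m(x)}-1\le n\,m(x).$$

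The variable in braces is nonnegative, and when $x\in A$ it is at least $\cosh(5L)-1\ge n^5/4$. Markov's inequality therefore gives $P\{x\in A\}\le4m(x)/n^4$. Integrating in $x$, we find that the Lebesgue measure $|A|$ satisfies $E|A|\le4ah/n^3$. Hence

$$P\{|A|>h/n\}\le4a/n^2.$$

Suppose that $|A|\le h/n$. Every $x$ then lies within distance $h/n$ of a point outside $A$. The Lipschitz bound gives $\sup|W|\le1+5\sup t$, which by (2.9) yields the first inequality in (2.8).

Outside $A$, either $|W|\le5L$ or $W^2\le25Lm$. In both cases $W^2\le5L|W|+25Lm$. So by (2.9),

$$\int W^2\le n^2|A|+5L\int|W|+25L\int m\le(1+35aL)\,nh.\qquad\square$$

*Proof of Theorem 2.1.* For each $0\le j\le k$, apply the lemma to $G=K^{(j)}/(2D)$, for which $\Delta_j=2DW/(nh^{j+1})$. Since $h\le1$, the Borel–Cantelli lemma and (2.8) give, with probability 1,

$$\sup_x|\Delta_j(x)|=O\big(\varepsilon_n+\sqrt{\varepsilon_n}\big),\qquad\int\Delta_j^2=O(\varepsilon_n). \tag{2.11}$$

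By the first estimate and (2.5), almost surely $\Omega_n$ occurs for all large $n$. On $\Omega_n$ we may integrate (2.2) with $y=Jf_h(x)$ and $z=J\widehat f_h(x)$, obtaining

$$|R_n|\le(k+1)B\sum_{j=0}^k\int\Delta_j^2. \tag{2.12}$$

The second estimate in (2.11) now proves (2.6). By the lemma, the right side of (2.12) has expectation $O(1/(nh^{2k+1}))$. Since $P(\Omega_n)\to1$, Markov's inequality proves (2.7). $\square$

**Remark 2.4.** We have not reproved the theorem of [2], which is uniform in the bandwidth and has $|\log h|\vee\log\log n$ in place of $\log n$. Neither refinement is needed for Theorem 2.1.

## 3. Applications of the representation theorem

The two results below are Theorems 3.1 and 3.3 of [6].

### 3.1. Consistency

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, if $h_n\to0$, then $T(\widehat f_{h_n})\to T(f)$ with probability 1.*

*Proof.* By (2.6), $R_n\to0$ almost surely.

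From (2.4) and (K.ii), $|Z_i(h)-EZ_i(h)|\le ch^{-k}$ for a constant $c>0$. So $V=nh^kS_n(h)/c$ is a sum of $n$ independent centered variables bounded by 1. The calculation in (2.10), with $\lambda=\sqrt{\log n/n}$, gives $Ee^{\pm\lambda V}\le n$. Hence $P\{|V|>3\sqrt{n\log n}\}\le2n^{-2}$, and $S_n(h)=O(\sqrt{\varepsilon_n})$ almost surely.

Finally, $\Phi$ is Lipschitz on $Q$, so (2.1) gives, for a constant $c'$,

$$|T(f_h)-T(f)|\le c'\sum_{j=0}^k\int|K(u)|\,\big\|f^{(j)}(\cdot-hu)-f^{(j)}\big\|_1\,du.$$

This tends to zero by continuity of translation in $L_1$ and dominated convergence. $\square$

### 3.2. Central limit theorem

Here we need more smoothness.

(F.iii) If $k\ge1$, then $f$ has bounded continuous derivatives up to order $2k$.

(Φ.iii) $\Phi$ has continuous partial derivatives up to order $k+1$ on $C$.

Set $\psi_j(x)=\Phi_j(Jf(x))$ and

$$\mu(x)=\sum_{j=0}^k(-1)^j\psi_j^{(j)}(x),\qquad\sigma^2(f)=\operatorname{Var}\mu(X).$$

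**Theorem 3.2.** *Assume the conditions of Section 2 on $f$, $K$ and $\Phi$, together with* (F.iii) *and* (Φ.iii). *If $0<h_n\le1$, $h_n\to0$ and $\sqrt n\,h_n^{2k+1}\to\infty$, then*

$$\sqrt n\,\big\{T(\widehat f_{h_n})-T(f_{h_n})\big\}\to_dN\big(0,\sigma^2(f)\big).$$

*Proof.* Condition (2.5) holds, and (2.7) shows that $\sqrt nR_n\to0$ in probability. It remains to treat $\sqrt nS_n(h)$.

By (F.iii), the integral formula for $f_h^{(j)}$ in (2.1) holds up to order $2k$, so these derivatives are bounded uniformly in $h$. Put $\psi_{j,h}=\Phi_j(Jf_h)$. For $l\le j$, the chain rule expresses $\psi_{j,h}^{(l)}$ as a fixed continuous function of $(f_h,\ldots,f_h^{(2k)})$, and $\psi_j^{(l)}$ as the same function of $(f,\ldots,f^{(2k)})$. These vectors stay in a compact subset of $C\times\mathbb R^k$. Hence the $\psi_{j,h}^{(l)}$ and $\psi_j^{(l)}$ are bounded uniformly in $h$.

Integrating by parts in (2.4), with boundary terms vanishing because the derivatives of $K$ involved vanish at infinity, we get

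$$Z_1(h)=\sum_{j=0}^k(-1)^j\int\psi_{j,h}^{(j)}(X_1+hu)K(u)\,du. \tag{3.1}$$

For fixed $u$ and $l\le2k$, as $h\to0$,

$$f_h^{(l)}(X_1+hu)=\int K(v)f^{(l)}\big(X_1+h(u-v)\big)\,dv\to f^{(l)}(X_1)\quad\text{in probability}.$$

For $k\ge1$ this follows from continuity and dominated convergence. For $k=0$, the mean absolute difference is at most $M\int|K(v)|\,\|f(\cdot+h(u-v))-f\|_1\,dv$, which tends to zero.

Thus $\psi_{j,h}^{(j)}(X_1+hu)\to\psi_j^{(j)}(X_1)$ boundedly in probability. Dominated convergence in (3.1), with $\int K=1$, gives $E|Z_1(h)-\mu(X_1)|\to0$. These variables are uniformly bounded, so

$$E\Big(\sqrt nS_n(h)-\frac1{\sqrt n}\sum_{i=1}^n\{\mu(X_i)-E\mu(X)\}\Big)^2\le E\big(Z_1(h)-\mu(X_1)\big)^2\to0.$$

The classical central limit theorem for the bounded variables $\mu(X_i)$ completes the proof. $\square$

### 3.3. The three examples

Suppose that the hypotheses of Theorem 3.2 hold. In example (ii) of (1.2), $k=0$ and $\sigma^2(f)=\operatorname{Var}\Phi'(f(X))$. Example (i) is the case $\Phi(y)=y\phi(y)$. In example (iii), $\mu=2(-1)^kf^{(2k)}$, so $\sigma^2(f)=4\operatorname{Var}f^{(2k)}(X)$.

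The centering in Theorem 3.2 is $T(f_{h_n})$. It may be replaced by $T(f)$ when $T(f_{h_n})-T(f)=o(n^{-1/2})$. Conditions for this are discussed in [6, Section 3.3].
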